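# Evaluating AND-only SPARQL Queries under Constraints with a Subexponential Chase: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrity constraints let an optimizer simplify individual queries. We ask when they lower the complexity of query evaluation itself. For AND-only SPARQL queries with projection, i.e. conjunctive queries with constants, we (a) prove a dichotomy for every fixed set of tuple- and equality-generating dependencies whose chase can be completed in subexponentially many steps. Either one fixed polynomial-time algorithm, singleton arc consistency, evaluates all queries on all databases that satisfy the constraints, or evaluation is NP-complete on a single such database. We (b) extend the dichotomy to two classes whose chase need not terminate, one of which contains all sets of functional and inclusion dependencies. For these two classes, and for safe and stratified constraints, we (c) show that evaluation in the second case is also W[1]-complete. Polynomial time and fixed-parameter tractability then coincide, unless FPT = W[1]. Two examples show that finiteness of universal models alone is not enough for these results.

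## 1. Introduction

SPARQL is the standard query language for RDF. Its core is the fragment $\mathcal A_+$ of AND-only queries with projection, which corresponds to conjunctive queries (CQs). RDF data often satisfies known constraints, such as keys, foreign keys or RDFS rules, and these can be written as tuple- and equality-generating dependencies (TGDs and EGDs).

Schmidt, Meier and Lausen [1] studied both sides of this setting. They showed that the EVALUATION problem for $\mathcal A_+$ is NP-complete on unconstrained data. They also developed semantic query optimization (SQO) for this fragment on top of Chase & Backchase [5], and proposed conditions, among them *safety*, that bound the chase by a polynomial. The two parts of their work leave a basic question open. Fix a set $\Sigma$ of constraints, and let an algorithm exploit it in any way. How hard is EVALUATION on the databases that satisfy $\Sigma$?

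Earlier classifications concern particular constraint languages or single queries. Barceló et al. [10] extend Grohe's theorem [9] to classes of queries under guarded TGDs. Carmeli, Lutz and Przybyłko [11] study linear-time evaluation of a fixed query under TGDs. To our knowledge, there is no classification of combined complexity that covers all weakly acyclic sets of TGDs and EGDs, or even all sets without existential variables.

The dichotomy theorem for constraint satisfaction [6, 7] does not answer the question, because it classifies one database at a time. If every database satisfying $\Sigma$ is tractable, it supplies a separate polynomial bound for each. A bound that holds when the database is part of the input is a different matter (cf. [8]).

We obtain such a bound from the growth of the chase. By a theorem of Barto and Kozik [14], local consistency fails only on databases that can express linear equations. Starting from such a database, we construct an instance with $O(n)$ facts whose chase result is either NP-hard to query or has $2^{\Omega(n)}$ values. If the chase is small, every failure of local consistency therefore produces an NP-hard database. The argument is indifferent to the reason why the chase is small, so it applies to every termination condition that gives a polynomial bound.

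Queries are usually much smaller than data, so NP-hardness leaves room for an optimizer that spends a long time on the query and then runs a cheap plan. For the standard constraint classes we exclude this too. The difficulty is that repairing a database to satisfy $\Sigma$ may create false answers to the query of a reduction. We use long codes [18] to turn every such answer into short lists of candidate values, in the manner of [19], and then apply the hardness of list satisfiability proved by Guruswami, Ren and Sandeep [17].

The main results are the following. In all of them the schema and $\Sigma$ are fixed, and queries may contain constants.

- If $\Sigma$ has a subexponential chase, then either singleton arc consistency solves EVALUATION for CQs on all $\Sigma$-databases, or the problem is NP-complete on one of them (Theorem 3).
- The same holds, with arbitrary EGDs and without chase termination, if the TGDs are frontier-guarded or if each existential TGD has at most one frontier variable (Theorems 2 and 3).
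- For these two classes, and for safe and stratified sets, the second case is W[1]-complete in the size of the query (Theorem 4).
- Under the same growth assumption the dichotomy carries over to well-designed AND/OPT expressions. For safe and stratified sets it also carries over to CQ containment (Corollary 2).

**Structure.** Section 2 fixes notation and recalls known results. Section 3 introduces the growth conditions. Sections 4 and 5 treat classical and parameterized complexity, and Section 6 gives consequences for SQO. Section 7 concludes. The remaining proofs are in the appendix.

## 2. Preliminaries

**Databases and Constraints.** We fix a finite relational schema and a finite set $\Sigma$ of TGDs and EGDs, which may mention constants. A *database* $D$ is a finite structure, written as a set of facts. Its domain $\mathrm{dom}(D)$ contains the constants of $\Sigma$ and may contain values that occur in no fact. A *homomorphism* maps facts to facts and fixes the constants of $\Sigma$. A *$\Sigma$-database* is a database that satisfies $\Sigma$.

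A *universal model* of a database $I$ is a $\Sigma$-database $U\supseteq I$ that maps into every $\Sigma$-database containing $I$ by a homomorphism fixing $\mathrm{dom}(I)$. A terminating chase of $I$ that does not fail produces one [3]. We say that $\Sigma$ has a *subexponential chase* if every database with $n$ facts that is contained in a $\Sigma$-database has a universal model with $2^{o(n)}$ new values. It suffices that every database has one chase sequence of length $2^{o(n)}$ that terminates or fails.

**Constraint Classes.** The *frontier* of a TGD consists of the variables common to its body and head. A TGD is *frontier-guarded* if its frontier is empty or lies within one body atom. It is *existential* if it has an existential variable.

A head position is *affected* if it holds an existential variable or, inductively, a variable whose body positions are all affected. The *propagation graph* has the affected positions as nodes. For each TGD and each frontier variable $x$ whose body positions are all affected, it has

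- an edge from each body position of $x$ to each head position of $x$, and
- a *special* edge from each body position of $x$ to each position of an existential variable.

The set $\Sigma$ is *safe* if no cycle contains a special edge [1]. Weakly acyclic sets [3] are safe.

The *chase graph* has an edge from constraint $\alpha$ to constraint $\beta$ if a chase step with $\alpha$ can create a new violation of $\beta$. The set $\Sigma$ is *stratified* if each strongly connected component that contains a cycle is weakly acyclic [4]. A stratified set has a terminating or failing chase sequence of polynomial length on every database, although other sequences may be infinite [2].

**Queries.** An instance of EVALUATION consists of a query, a database and a candidate answer. For a CQ, substituting the candidate answer leaves a Boolean CQ with constants. We therefore study the following problem.

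> EVALUATION$(\Sigma)$: given a Boolean CQ $q$ with constants and a $\Sigma$-database $D$, does $D\models q$ hold?

We use equality atoms freely, since substitution removes them. An RDF document is a database over one ternary relation or, for a fixed vocabulary of properties, over binary relations. These are the two translation schemes of [1].

**Singleton Arc Consistency.** Give each variable $x$ of $q$ a candidate set $P_x$, initially $\mathrm{dom}(D)$. *Arc consistency* repeatedly deletes $a$ from $P_x$ if some atom containing $x$ has no match that sends $x$ to $a$ and all its variables into their candidate sets.

*Singleton arc consistency* (SAC) repeatedly deletes $a$ from $P_x$ if a trial run of arc consistency with $P_x:=\{a\}$ empties some set. It accepts if no set becomes empty and all ground atoms of $q$ are in $D$. Its running time is polynomial in the sizes of $q$ and $D$, and it makes no use of $\Sigma$.

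**Interpretations and Polymorphisms.** A database $D$ *interprets* a relation $R\subseteq B^3$ if there are

- a set $\Delta\subseteq\mathrm{dom}(D)^d$ and a surjection $g:\Delta\to B$, and
- a CQ $\psi(\bar x,\bar y,\bar z)$ with constants from $\mathrm{dom}(D)$

such that the answers to $\psi$ on $D$ are exactly the triples in $\Delta^3$ that $g$ maps into $R$. We call $D$ *hard* if it interprets the graph of the Boolean function NAND. Evaluating CQs on a hard database is NP-complete: in a system of NAND equations, replace each unknown by $d$ variables and each equation by a copy of $\psi$.

A *polymorphism* of $D$ is an operation $t:\mathrm{dom}(D)^k\to\mathrm{dom}(D)$ that preserves each relation of $D$ when applied componentwise. It is *idempotent* if $t(a,\dots,a)=a$, and *cyclic* if $t(a_1,\dots,a_k)=t(a_2,\dots,a_k,a_1)$. Idempotent polymorphisms preserve the answer sets of all CQs with constants. We use two known results.

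**Theorem 1.** Let $D$ be a database.

1. [12, 13] If $D$ is not hard, then it has an idempotent cyclic polymorphism of every prime arity $k>|\mathrm{dom}(D)|$.
2. [14, 15, 16] If $D$ does not interpret the graph of addition of any nontrivial finite abelian group, then SAC decides every Boolean CQ with constants correctly on $D$. □

Part 2 is the bounded width theorem [14], with its hypothesis in the form provided by [15], combined with Kozik's theorem that SAC solves every problem of bounded width [16].

## 3. Closures and Chase Termination

We need to repair only those instances that lie inside a power of one $\Sigma$-database. This is a weaker requirement than chase termination.

Let $D$ be a $\Sigma$-database and $H$ a nonempty finite set of *rows*. The values of the power $D^H$ are the vectors $v:H\to\mathrm{dom}(D)$. A fact holds in $D^H$ if it holds in $D$ in every row. We identify each value of $D$ with its constant vector. TGDs and EGDs are preserved by products, so $D^H\models\Sigma$.

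**Definition 1.** A *table* over $D$ is a database $I$ with $D\subseteq I\subseteq D^H$. A *closure* of $I$ is a $\Sigma$-database $U\supseteq I$ together with a homomorphism $\eta:U\to D^H$ that fixes $\mathrm{dom}(I)$. The *size* of the closure is $|\eta(\mathrm{dom}(U))|$. □

A vector $v$ is a *function of* $v_1,\dots,v_c$ if there is a map $F$ with $v(h)=F(v_1(h),\dots,v_c(h))$ for all rows $h$.

**Definition 2.** The set $\Sigma$ has *small closures* if, for each fixed $\Sigma$-database $D$, tables over $D$ with at most $n$ facts and values have closures of size $2^{o(n)}$.

It has *local closures* if, for each $\Sigma$-database $D$, there are a constant $c_0$ and a polynomial-time algorithm with the following property. Given a table $I$ over $D$, with its vectors listed explicitly, the algorithm computes a closure in which every $\eta(u)$ is a function of at most $c_0$ values of $I$. □

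A local closure has size $O(n^{c_0})$, so local closures are small.

**Theorem 2.** If $\Sigma$ has a subexponential chase, then it has small closures. It has local closures in each of the following cases.

1. $\Sigma$ is safe.
2. $\Sigma$ is stratified.
3. Every TGD in $\Sigma$ is frontier-guarded.
4. Every existential TGD in $\Sigma$ has at most one frontier variable. □

Cases 1, 3 and 4 put no restriction on the EGDs. Case 3 contains all sets of functional and inclusion dependencies. Case 4 allows arbitrary rules without existential variables, such as transitivity and property chains, together with constraints such as "every person has a parent who is a person". The chase may be infinite in cases 3 and 4.

## 4. Complexity under Constraints

We call $\Sigma$ *easy* if SAC is correct for all CQs on all $\Sigma$-databases, and *hard* if some $\Sigma$-database is hard. The next lemma connects these notions with the size of closures. It holds for every $\Sigma$.

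**Lemma 1.** Suppose that a $\Sigma$-database $D$ interprets the graph of addition of a nontrivial finite abelian group, with dimension $d$. Then for every $n$ there is a table $I_n$ over $D$, with $O(n)$ facts and values, such that every closure of $I_n$ is hard or has size at least $2^{n/d}$. □

The table contains $n$ independent group elements and records that adding zero leaves them unchanged. A closure that is not hard has a cyclic polymorphism. We show that this polymorphism must generate a different element for every subset of the $n$ given ones.

**Theorem 3.** Let $\Sigma$ have small closures. Then one of the following holds.

1. $\Sigma$ is easy, so EVALUATION$(\Sigma)$ is in PTIME.
2. $\Sigma$ is hard, so EVALUATION$(\Sigma)$ is NP-complete already on one fixed $\Sigma$-database. □

Indeed, suppose that no $\Sigma$-database is hard. Since closures are small, Lemma 1 shows that no $\Sigma$-database interprets addition in a nontrivial finite abelian group. By Theorem 1(2), SAC is then correct on each of them.

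**Example 1.** Take any number of classes and properties, and let $\Sigma$ say that each property is functional and inverse functional. Once one variable is fixed, arc consistency leaves at most one candidate for each variable connected to it. Hence $\Sigma$ is easy.

Now let $\Sigma$ say only that two properties *src* and *dst* are functional. Represent each of the six arcs of the complete loopless digraph on three nodes by a resource with its source and destination. CQs on this database express 3-colorability, so EVALUATION$(\Sigma)$ is NP-complete. □

**Remark 1.** Theorem 3, and Theorem 4 below, also hold when databases are required to be valid RDF documents. Every database constructed in the proofs has a homomorphism to a given document $D$. Constants of $\Sigma$ therefore occur only in positions in which they occur in $D$, and renaming all other values to fresh IRIs gives a valid document. □

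The bound $2^{o(n)}$ cannot be relaxed to $2^{O(n)}$.

**Proposition 1.** There is a set $\Sigma$ with universal models of $2^{O(n)}$ new values such that EVALUATION$(\Sigma)$ is in PTIME, but $\Sigma$ is not easy. □

## 5. Parameterized Complexity

The hard database in Theorem 3 is fixed. That theorem thus leaves open whether EVALUATION$(\Sigma)$ can be solved in time $f(|q|)\cdot|D|^{O(1)}$ for a computable $f$. The next result settles this for local closures.

**Theorem 4.** If $\Sigma$ has local closures and is hard, then EVALUATION$(\Sigma)$, parameterized by the number of atoms in the query, is W[1]-complete. □

The proof encodes a graph in a table over a hard database and takes a local closure. Every value of the closure depends on boundedly many vertices and edges. The query asks for all Boolean functions of two large-valued variables. Most of these cannot be assembled from boundedly many functions of one variable, so every match must use actual edges of the graph.

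**Corollary 1.** Assume FPT ≠ W[1], and let $\Sigma$ belong to one of the four classes in Theorem 2. The following are equivalent.

- EVALUATION$(\Sigma)$ is fixed-parameter tractable.
- EVALUATION$(\Sigma)$ is in PTIME.
- SAC solves EVALUATION$(\Sigma)$. □

Finiteness of universal models is again not enough.

**Proposition 2.** There is a hard set $\Sigma$ for which EVALUATION$(\Sigma)$ is fixed-parameter tractable, although every database contained in a $\Sigma$-database has a finite universal model. □

## 6. Semantic Query Optimization

A constraint-based optimizer repeatedly tests containment under $\Sigma$. The same division into easy and hard sets governs this test. It also governs the well-designed expressions of Pérez, Arenas and Gutierrez [21], the standard restricted use of OPT.

**Corollary 2.** Let $\Sigma$ have small closures.

1. On RDF documents satisfying $\Sigma$, EVALUATION for projection-free well-designed AND/OPT expressions is in PTIME if $\Sigma$ is easy, and coNP-complete if $\Sigma$ is hard.
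2. If $\Sigma$ is safe or stratified, then containment of CQs with constants over relational $\Sigma$-databases is in PTIME if $\Sigma$ is easy, and NP-complete if $\Sigma$ is hard. □

## 7. Conclusion

For constraints with small closures, we have shown that CQ evaluation is either NP-complete on one database or solved by a single consistency algorithm. For constraints with local closures, the first case also excludes fixed-parameter tractability unless FPT = W[1]. Bounds on the chase were introduced to make optimizers terminate, and they turn out to limit the ways in which constraints can make evaluation tractable.

Our proofs use constants in queries and concern the class of all CQs. They give no procedure for deciding whether a given $\Sigma$ is easy. We also leave open whether Theorem 4 holds for every set with a polynomial chase, and whether every easy set with small closures allows all queries to be rewritten to bounded treewidth.

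## Appendix A. Proofs of the Closure Results

### Proof of Theorem 2

Let $I$ be a table over $D$. The power $D^H$ is a $\Sigma$-database containing $I$, so every universal model of $I$ is a closure. This proves the first statement.

For the others, fix Skolem functions on $D$. For each TGD, they map the frontier values of any body match in $D$ to witnesses for the head. Extend them arbitrarily to total functions, and apply them to vectors row by row. Let $Y_0=\mathrm{dom}(I)$, and let $Y_{j+1}$ consist of $Y_j$ and all Skolem values on tuples from $Y_j$. If $b\ge1$ bounds the frontier sizes, each vector in $Y_j$ is a function of at most $b^j$ values of $I$.

The *inner chase* starts with $I$. For each match of a TGD body it adds the head, using the Skolem values as witnesses. All facts stay within $D^H$, so no EGD is ever violated. The result is a closure, with $\eta$ the identity.

Suppose that each of its values is a function of boundedly many values of $I$. As $D$ is fixed, there are only polynomially many such vectors, and the inner chase runs in polynomial time. In cases 1, 3 and 4 it thus suffices to prove this bound.

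**Case 1.** Put $\rho(p)=0$ for each position $p$ that is not affected. Otherwise, let $\rho(p)$ be one plus the maximum number of special edges on a path ending in $p$. Safety makes this number finite. We show by induction on the inner chase that every value in position $p$ belongs to $Y_{\rho(p)}$.

Consider a new fact and one of its positions $p$.

- A constant of $\Sigma$ belongs to $Y_0$.
- Suppose $p$ holds a frontier variable $x$. If $x$ has a body position that is not affected, its value is in $Y_0$. Otherwise there is an edge from a body position $p'$ of $x$ to $p$, and $\rho(p')\le\rho(p)$.
- Suppose $p$ holds an existential variable, so that $\rho(p)\ge1$. Each frontier variable either has its value in $Y_0$ or has a body position $p'$ with a special edge to $p$. In the latter case $\rho(p')<\rho(p)$. All frontier values thus lie in $Y_{\rho(p)-1}$, and the Skolem value lies in $Y_{\rho(p)}$.

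**Case 2.** Here we use the ordinary chase, treating the values of $I$ as constants. Process the components of the chase graph in topological order. This produces a $\Sigma$-database in polynomial time, provided that the chase does not fail [2].

Whenever a null is created, define its $\eta$-image by applying the Skolem function to the images of the frontier values. Then $\eta$ remains a homomorphism into $D^H$. An EGD step only merges values with the same image, so the chase does not fail.

Suppose that all images lie in $Y_j$ when a component is started. If the component contains a cycle, it is weakly acyclic and hence safe. The induction of case 1, with the function $\rho$ of this component, puts the image of each value in position $p$ into $Y_{j+\rho(p)}$. A TGD on no cycle fires only on violations that were present at the start, so it produces images in $Y_{j+1}$. An EGD produces no new images. The number of components is fixed, so the final index is bounded.

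**Case 3.** We show by induction that, for each fact produced, there is one fact of $I$ such that all values of the former are functions of the values of the latter. The values of a new head are functions of the frontier values. These lie in the fact matched by the guard, to which the induction hypothesis applies. An empty frontier produces only constant vectors.

**Case 4.** All Skolem functions have arity at most one. Every vector produced is therefore a function of at most one value of $I$. □

## Appendix B. Proofs of the Complexity Results

### B.1 Proof of Lemma 1

Let $\Delta$, $g$ and $\psi$ interpret addition in the group $G$. Fix $a\in G\setminus\{0\}$, and choose $\bar o,\bar u\in\Delta$ with $g(\bar o)=0$ and $g(\bar u)=a$.

Take $H=[n]$. Let $\bar e_i$ be the $d$-tuple of vectors that equals $\bar u$ in row $i$ and $\bar o$ in all other rows. The statements

$$\psi(\bar o,\bar o,\bar o),\qquad \psi(\bar e_i,\bar o,\bar e_i),\qquad \psi(\bar o,\bar e_i,\bar e_i)\qquad(i\in[n])\tag{1}$$

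hold in every row, and hence in $D^H$. Let $I_n$ consist of $D$ and the facts and values of one match for each statement. This table has $O(n)$ facts and values.

Let $(U,\eta)$ be a closure of $I_n$. For each row $h$, the map $\eta_h:u\mapsto\eta(u)(h)$ is a homomorphism from $U$ to $D$ that fixes $\mathrm{dom}(D)$. For every $d$-tuple $\bar x$ that occurs in an answer to $\psi$ on $U$, we can therefore define

$$\gamma(\bar x)=\bigl(g(\eta_1\bar x),\dots,g(\eta_n\bar x)\bigr)\in G^n .$$

By the choice of $\psi$,

$$U\models\psi(\bar x,\bar y,\bar z)\quad\Longrightarrow\quad\gamma(\bar x)+\gamma(\bar y)=\gamma(\bar z).\tag{2}$$

Assume that $U$ is not hard. By Theorem 1(1), it has an idempotent cyclic polymorphism $t$ of some arity $k\ge n$. For a word $w\in\{\bar o,\bar e_1,\dots,\bar e_n\}^k$, let $t(w)$ be the $d$-tuple obtained by applying $t$ componentwise.

Call words $w,w'$ *disjoint* if at every position at least one of them has $\bar o$. In that case let $w\sqcup w'$ be the word that collects their other letters. At each position, the three letters of $w$, $w'$ and $w\sqcup w'$ form one of the triples in (1). Since $t$ preserves the answers to $\psi$, we obtain

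$$U\models\psi\bigl(t(w),t(w'),t(w\sqcup w')\bigr).$$

Every word is disjoint from $\bar o\cdots\bar o$, so $\tau(w):=\gamma(t(w))$ is defined for all words. By (2),

$$\tau(w\sqcup w')=\tau(w)+\tau(w').\tag{3}$$

Consider a word with $\bar e_i$ at one position and $\bar o$ elsewhere. As $t$ is cyclic, its value under $\tau$ does not depend on the position. Call this value $\lambda_i$. The word $\bar e_i\cdots\bar e_i$ is the union of $k$ such words, so (3) and idempotence give

$$k\lambda_i=\gamma(\bar e_i).$$

For $S\subseteq[n]$, let $w_S$ have $\bar e_i$ at position $i$ for each $i\in S$, and $\bar o$ elsewhere. Then

$$k\,\tau(w_S)=\sum_{i\in S}k\lambda_i=\sum_{i\in S}\gamma(\bar e_i).$$

The right side equals $a$ in the coordinates in $S$ and $0$ in the others. The $2^n$ elements $\tau(w_S)$ are thus distinct. Each is determined by the $d$-tuple $\eta(t(w_S))$, so $|\eta(\mathrm{dom}(U))|^d\ge2^n$. □

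### B.2 Proof of Theorem 4

Membership in W[1] is known [20]. The hardness proof has two parts. We first reduce to systems of equations over Boolean vectors, and then encode list satisfiability in such a system.

Fix a hard $\Sigma$-database $D$. Let $H$ be a set of rows and $\mathcal G\subseteq\{0,1\}^H$ a set of *generators*. A *system* $\mathcal S$ is a set of equations $z=\mathrm{NAND}(x,y)$, where each of $x,y,z$ is an unknown or a generator. Unknowns range over $\{0,1\}^H$, and equations are read row by row.

**Lemma 2.** There is a constant $c\ge1$, depending only on $\Sigma$ and $D$, with the following property. From $H$, $\mathcal G$ and $\mathcal S$ one can compute in polynomial time a $\Sigma$-database $U$ and a CQ $q$ with $O(|\mathcal S|)$ atoms such that:

1. If $\mathcal S$ has a solution consisting of generators, then $U\models q$.
2. If $U\models q$, then $\mathcal S$ has a solution in which each unknown is a function of at most $c$ generators. □

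*Proof.* Let $\Delta$, $g$ and $\psi$ interpret NAND with dimension $d$. Choose representatives $\bar r_0,\bar r_1\in\Delta$ of $0$ and $1$. The *lift* of a generator $f$ is the $d$-tuple of vectors that equals $\bar r_{f(h)}$ in row $h$. For each of the four triples in the graph of NAND, fix a match of $\psi$ in $D$ on the corresponding representatives.

Whenever generators satisfy $f''=\mathrm{NAND}(f,f')$, these matches combine row by row to a match of $\psi$ in $D^H$ on the three lifts. Let $I$ consist of $D$, all lifts, and the facts and values of all these matches. Each value of $I$ is a function of at most two generators. Let $(U,\eta)$ be a local closure of $I$.

To obtain $q$, replace each unknown in $\mathcal S$ by $d$ variables, each generator by its lift, and each equation by a copy of $\psi$. A solution consisting of generators gives a match of $q$ in $I\subseteq U$. This proves claim 1.

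Conversely, take a match of $q$ in $U$, apply $\eta$, and then apply $g$ in each row. The result solves $\mathcal S$. Each unknown is a function of at most $dc_0$ values of $I$, so claim 2 holds with $c=2dc_0$. □

**The source problem.** An instance consists of disjoint sets $V_1,\dots,V_k$, with $k\ge2$, and relations $E_{ij}\subseteq V_i\times V_j$ for $i<j$. It is *$r$-list satisfiable* if there are lists $L_i\subseteq V_i$ of size at most $r$ such that every $E_{ij}$ meets $L_i\times L_j$. It is *satisfiable* if this holds for $r=1$.

For every fixed $r$, it is W[1]-hard in the parameter $k$ to distinguish satisfiable instances from instances that are not $r$-list satisfiable [17]. We use this with $r=4c$.

**The construction.** Put $T=rk+1$. Choose $M$, depending only on $c$, such that

$$2^{2^c}\cdot2^{c(M+1)}\cdot(M^2+1)^c<2^{M^2}.\tag{4}$$

The set of *colors* is $K=[k]\times[T]$. Colors $(i,s)$ and $(j,s')$ are *adjacent* if $i\ne j$. Form a graph with vertex set $V$ that contains, for each $v\in V_i$ and $s\in[T]$, a vertex $(v,s)$ of color $(i,s)$. Join $(u,s)$ and $(v,s')$ whenever $(u,v)$ belongs to some $E_{ij}$.

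Let $X=[M]^K$. There are two kinds of rows:

- $(x,W)$, for $x\in X$ and $W\subseteq V$ with $|W|\le6c$;
- $(x,*)$, for $x\in X$.

For a vertex $v$ of color $\alpha$, define a function $Z_v$ from rows to $[M]$. It equals $x_\alpha$ on the row $(x,*)$, and also on $(x,W)$ if $v\in W$. On all other rows it equals $1$.

There are also two kinds of generators:

- for each $x\in X$, the *flag* $a_x$, which is $1$ exactly on the row $(x,*)$;
- for each edge $uv$ and each $S\subseteq[M]^2$, the *edge generator* that is $1$ exactly where $(Z_u,Z_v)\in S$.

For adjacent colors $\alpha,\beta$, let $\mathcal F_{\alpha\beta}$ be the set of functions $X\to\{0,1\}$ that depend only on $x_\alpha$ and $x_\beta$. Let $\mathcal F_\alpha$ be the set of those that depend only on $x_\alpha$. The system $\mathcal S$ has one unknown $y_F$ for each function $F$ in the union of the sets $\mathcal F_{\alpha\beta}$. Its equations are

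$$y_{\mathrm{NAND}(F,F')}=\mathrm{NAND}(y_F,y_{F'})\qquad\text{for }F,F'\text{ in a common }\mathcal F_{\alpha\beta},\tag{5}$$

$$y_{\mathbf 1}=\mathrm{NAND}(a_x,y_F)\qquad\text{whenever }F(x)=0.\tag{6}$$

Here $\mathbf 1$ is the constant function. The size of $\mathcal S$ depends only on $k$. The numbers of rows and generators are at most $f(k)\cdot|V|^{O(1)}$ for a computable $f$. Lemma 2 therefore yields $U$ and $q$ by a parameterized reduction.

**Satisfiable instances.** A satisfying assignment provides a vertex $v_\alpha$ of each color $\alpha$ such that the vertices of adjacent colors are joined. Put

$$y_F:=F\bigl((Z_{v_\alpha})_{\alpha\in K}\bigr).$$

Each $y_F$ is an edge generator, and (5) holds. We have $y_F(x,*)=F(x)$, so (6) holds as well. Hence $U\models q$.

**From matches to lists.** Assume $U\models q$. By Lemma 2, $\mathcal S$ has a solution in which each $y_F$ is a function of at most $c$ generators. Fix such an expression for each $y_F$. We construct the lists in four steps.

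*Step 1: Decoding the rows.* The definitions of the generators make sense on pairs $(x,W)$ with arbitrary $W\subseteq V$. Use the fixed expressions to extend each $y_F$ to all these pairs. The expressions in one equation of type (5) mention at most $6c$ vertices. Restricting $W$ to these vertices changes none of their values, so (5) holds on all pairs $(x,W)$.

By (5), on each pair $(x,W)$ the map $F\mapsto y_F(x,W)$ is a homomorphism of Boolean algebras from $\mathcal F_{\alpha\beta}$ to $\{0,1\}$. It is therefore evaluation at a point

$$\bigl(P_\alpha(x,W),\,P_\beta(x,W)\bigr)\in[M]^2 .$$

The coordinate $P_\alpha$ is determined by the unknowns for $\mathcal F_\alpha$, so it does not depend on $\beta$.

Equations (5) also give $y_{\mathbf 1}=1$ and $y_{\neg F}=\neg y_F$ on every row. Together with (6), this yields

$$y_F(x,*)=F(x).\tag{7}$$

*Step 2: Short lists.* Let $\Lambda_\alpha$ be the set of vertices $v$ such that adding $v$ to some $W$ changes $P_\alpha(x,W)$ for some $x$. We claim that $|\Lambda_\alpha|\le4c=r$.

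Two distinct elements of $[M]$ are separated by half of the functions in $\mathcal F_\alpha$. Each $v\in\Lambda_\alpha$ must thus be mentioned in the expression of $y_F$ for at least half of all $F\in\mathcal F_\alpha$. Each expression mentions at most $2c$ vertices, and the claim follows by averaging.

*Step 3: The lists contain edges.* Let $\alpha,\beta$ be adjacent and put $W=\Lambda_\alpha\cup\Lambda_\beta$. We claim that $W$ contains both ends of an edge with colors $\alpha$ and $\beta$. Suppose not, and let $F\in\mathcal F_{\alpha\beta}$.

Vertices outside $W$ influence neither $P_\alpha$ nor $P_\beta$, so $y_F(x,W)=y_F(x,V)$ for all $x$. Every generator except $a_x$ has the same value on $(x,V)$ and on $(x,*)$. The expression for $y_F$ contains at most $c$ flags. With (7), we obtain

$$y_F(x,W)=F(x)\qquad\text{for all but at most }c\text{ points }x.$$

Fix all coordinates of $x$ other than $x_\alpha$ and $x_\beta$. On the pairs $(x,W)$, all flags vanish. By our supposition, each edge generator depends on at most one of $x_\alpha,x_\beta$ there. Hence every Boolean function on $[M]^2$ agrees, outside at most $c$ points, with a Boolean combination of $c$ functions of one coordinate.

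There are $2^{2^c}$ choices for the combination, at most $2^{c(M+1)}$ for its arguments, and at most $(M^2+1)^c$ for the set of disagreements. But there are $2^{M^2}$ Boolean functions on $[M]^2$. This contradicts (4) and proves the claim.

*Step 4: Choosing colors.* Choose $s_1,\dots,s_k\in[T]$ independently and uniformly, and put $\alpha_i=(i,s_i)$. Given $s_i$, each vertex of $\Lambda_{\alpha_i}$ has one of the colors $\alpha_j$ with $j\ne i$ with probability at most $1/T$. As $kr/T<1$, there is a choice for which no $\Lambda_{\alpha_i}$ contains a vertex of color $\alpha_j$ with $j\ne i$.

For this choice, the edge found in Step 3 for $\alpha_i,\alpha_j$ has its end of color $\alpha_i$ in $\Lambda_{\alpha_i}$ and its other end in $\Lambda_{\alpha_j}$. The lists

$$L_i=\{v\in V_i\mid(v,s_i)\in\Lambda_{\alpha_i}\}$$

therefore show that the instance is $r$-list satisfiable. This completes the reduction. □

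### B.3 Proofs of Propositions 1 and 2

In both proofs a unary relation $A$ holds the elements of an algebra, and a ternary relation $P$ holds the graph of a binary operation. TGDs say that $P\subseteq A^3$, that the constants of the algebra lie in $A$, and that the operation is total on $A$. EGDs say that the operation is single-valued and satisfies the defining identities. If a database is contained in a $\Sigma$-database, the algebra that it presents is a universal model.

**Proposition 1.** Take vector spaces over $\mathbb F_2$, with $P$ the graph of addition. A database with $n$ facts presents a space of dimension $O(n)$. To evaluate a query, choose a basis of the database and use Gaussian elimination in each coordinate.

On the two-element space, consider the query

$$P(x_1,x_2,x_3),\ P(x_1,x_4,x_5),\ P(x_2,x_4,x_6),\ P(x_3,x_5,x_7),\ P(x_6,x_7,1).$$

It is false, because the five equations sum to $0=1$. Fixing $x_6$ fixes $x_7$ and conversely. Apart from this, fixing one variable lets arc consistency delete nothing. Hence SAC accepts. □

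**Proposition 2.** Take Boolean algebras, with $P$ the graph of NAND. Finitely generated Boolean algebras are finite, and the two-element algebra is hard. Every finite Boolean algebra is a power of the two-element one, and this decomposition can be computed in polynomial time from its atoms. A query holds exactly if it holds in each coordinate, which can be tested in time $2^{O(|q|)}\cdot|D|^{O(1)}$. □

## Appendix C. Proofs of the SQO Results

### Proof of Corollary 2

1. A well-designed expression can be converted in polynomial time into a pattern tree in non-redundant normal form [22]. A mapping $\mu$ is an answer exactly if it matches a rooted subtree with variable set $\mathrm{dom}(\mu)$ and no child of that subtree has a match compatible with $\mu$. The subtree is unique and can be found in polynomial time. Each remaining test is a Boolean CQ with constants, so the problem is in PTIME if $\Sigma$ is easy.

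   Membership in coNP is known [21]. For hardness, let $t$ be a triple of a hard document $D$, and let $Q$ be an AND-only expression with at least one variable. The empty mapping is an answer to $t$ OPT $Q$ on $D$ exactly if $Q$ has no match.

2. To test whether $q$ is contained in $q'$, chase the body of $q$ in polynomial time. If the chase fails, containment holds. Otherwise it holds exactly if the resulting answer tuple of $q$ is an answer to $q'$ on the chase result, which is a $\Sigma$-database. This gives both upper bounds.

   For hardness, let $q$ be the conjunction of the facts of a hard $\Sigma$-database $D$, with all values read as constants. A Boolean CQ $q'$ contains $q$ over $\Sigma$-databases exactly if $D\models q'$. □
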